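# Consistent but Intractable Random Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a subgraph generated model (SUGM), small subgraphs form independently and the researcher observes their union. These models were proposed as a way to make estimation from a single network both consistent and tractable. We show that the two goals can conflict. For every $\delta>0$ we construct a SUGM with a fixed finite list of connected subgraphs, no covariates and maximum degree at most $n^\delta$, in which one formation rate can be estimated with polynomially small relative error. Under the standard assumption that learning parity with noise is hard, no polynomial-time procedure can distinguish two values of that rate. Neither can any procedure based on a fixed list of subgraph counts, whatever its computing time. Growing degree is necessary for this gap: in every SUGM without covariates and with bounded expected degree, a linear-time estimator attains the optimal rate.

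JEL Classification Codes: D85, C51, C13, C63.

Keywords: Random Networks, Subgraph Generated Models, Consistency, Computational Complexity, Learning Parity with Noise

## 1. Introduction

> ...the object of statistical methods is the reduction of data.
>
> *R. A. Fisher, 1922.*

A researcher who observes one network often wants to know how frequently groups of a certain shape form. Relationships are correlated, so the answer requires a model of the whole network. Chandrasekhar and Jackson (2014) ask two things of such a model: estimates should converge as the network grows, and it should be possible to compute them. In response to the difficulties of exponential random graph models (ERGMs) on both counts, they introduce subgraph generated models (SUGMs).

A SUGM is easy to simulate and has no normalizing constant. Its one complication is that a subgraph in the data may have been assembled incidentally from pieces of others. When this is rare, direct counts are consistent. When it is not, Chandrasekhar and Jackson (2014) suggest matching simulated counts to observed ones. Chandrasekhar and Jackson (2016) develop identification results and moment estimators along these lines.

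This leaves a basic question about the approach. *If one network contains enough information to estimate a SUGM, can that information be extracted efficiently?* There are reasons to expect so. The number of parameters is fixed, nodes are exchangeable, there are no hidden node types, and each random event involves boundedly many nodes.

We show that the answer is no, assuming the hardness of learning parity with noise (LPN). There are three contributions.

- First, we construct a fixed SUGM with a formation rate that is consistently estimable but is as hard to estimate as LPN is to solve. Degrees can be bounded by any positive power of $n$, and almost all links are generated independently as single links.
- Second, in the same model and under the same assumption, every fixed list of subgraph counts is asymptotically uninformative about that rate. Thus no choice of finitely many counts makes the method of moments consistent.
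- Third, we show that no such gap occurs when expected degree is bounded, for any list of connected subgraphs.

The closest hardness results concern different problems. Bhamidi, Bresler and Sly (2008) prove slow mixing of local Markov chains for ERGMs. Bannister, Devanny and Eppstein (2014) prove worst-case hardness of ERGM normalizing constants and sampling, using link-specific weights. Bresler, Gamarnik and Shah (2014) prove worst-case hardness of computing parameters from mean statistics in graphical models. Kearns et al. (1994) and Mossel and Roch (2006) obtain hardness of learning distributions from LPN, by writing the secret into a model of growing description length. Luo and Gao (2023) give low-degree lower bounds for estimating graphons. Bresler, Guo and Polyanskiy (2025) study recovery of the generated cliques themselves from their union. In our result the unknown is a single number and the data are a typical draw from the model. The cryptographic secret has to arise from accidental overlaps among independent subgraphs. We know of no earlier computational lower bound for estimating a SUGM.

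Three ideas in the proof have precedents. Expanding a short secret by a linear map and then rerandomizing it is used by Bangachev, Bresler, Tiegel and Vaikuntanathan (2024). Alternating paths and cycles are the usual source of ambiguity in planted matching (Ding, Wu, Xu and Yang, 2023). Hiding a signal by matching many moments is familiar from Diakonikolas, Kane and Stewart (2017).

## 2. Preliminaries and Examples

### 2.1. SUGMs

A SUGM on the nodes $[n]$ is given by a finite list of connected graphs $H$, each with at least one link, and probabilities $p_H^n$. Each copy of $H$ on $[n]$ forms independently with probability $p^n_H$. The researcher sees the union $g$ of the copies that formed. The list does not depend on $n$.

We write "whp" for "with probability tending to one," and TV for total variation distance.

### 2.2. Parity with noise

Fix $\eta\in(0,1/2)$. Let $A\in\mathbb F_2^{n\times L}$ and $s\in\mathbb F_2^L$ be uniform, and let $e\in\mathbb F_2^n$ have Bernoulli$(\eta)$ coordinates, all independent. The *LPN distribution* is the law of $(A,As+e)$.

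**Assumption LPN$_\eta$.** *If $n$ is at most polynomial in $L$, then every polynomial-size family of circuits distinguishes the LPN distribution from the uniform distribution with advantage $o(1)$ as $L\to\infty$.*

This is the standard assumption originating with Blum, Furst, Kearns and Lipton (1993), stated for circuits. Even with many more samples, the algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(L/\log L)}$. Circuits cover randomized polynomial-time algorithms.

### 2.3. A preview of the construction

The following description is informal. Suppose that a recognizable small subgraph, a *token*, attaches to each node a Poisson$(\theta)$ number of times. Suppose also that tokens arrive in even bundles at a much higher rate. If the bundle rates are chosen suitably, the token count at a node reveals $\theta$ only through its parity. That parity is odd with probability $(1-e^{-2\theta})/2$, so estimation is still easy.

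Now add larger subgraphs, *relays*, which may or may not carry a token, depending on an internal state. To use the parities, the researcher must subtract the relays' tokens. The state of a relay can be determined only by deciding which nearby pieces belong to it. One relay may be able to claim a piece of a second, which then needs a piece of a third, and so on.

We make this process barely subcritical. It then leaves $o(n)$ bits undetermined, but each bit controls the states along a very long path of relays. An exhaustive search over $o(n)$ bits does not overfit $n$ parities, so $\theta$ remains estimable. At the same time, every parity is masked by a sum of many undetermined bits, which is an instance of LPN.

## 3. Definitions

### 3.1. Gadgets and templates

Fix six pairwise non-isomorphic graphs, called *gadgets*. Each is 2-connected and has no nontrivial automorphism, and all have the same numbers $k_0\ge4$ of nodes and $e_0$ of links. Such graphs exist because almost every large graph with half of all possible links has both properties. In each gadget we designate some distinct nodes as *terminals*. The gadgets are:

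- the *token*, with one terminal;
- the *wire*, with a *tail* and a *head*;
- the *key*, with an *anchor* and a second terminal $w$;
- three *cores*, of colors $0$, $1$ and $*$, each with terminals $u_0,u_1,v,y$.

Cores of color $*$ are *special* and the others are *ordinary*. Given $\delta>0$, fix an integer $j>k_0$ with $20j+12>\max\{21/\delta,\,42e_0\}$.

A *relay* of color $c$ and *state* $x\in\{0,1\}$ is built by gluing terminals, as follows.

1. Take a core of color $c$.
2. Attach a key by its anchor to $u_x$.
3. Join the key's terminal $w$ to the core's terminal $v$ by a directed path of $j$ wires.
4. If $c=1$ and $x=1$, attach a token at $y$.

A *$k$-rosette* consists of $2k$ tokens glued at their terminals.

### 3.2. Formation rates

Set
$$\omega=n^{1/(20j+12)},\quad \varepsilon=\omega^{-3},\quad \ell=\lceil\omega^3\rceil,\quad d=\omega^{12},\quad \sigma=\omega^{-8},\quad \Lambda=\omega^{20}.$$
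Define $\Delta$ by
$$2d\Delta^j/n=1-\varepsilon, \tag{3.1}$$
so that $\Delta\asymp\omega^{20}$. Let $\tau=3j+8$, and define constants $\psi_k$ and $M$ by
$$\psi(\zeta)=\sum_{k=1}^{\tau}\binom{1/2}{k}(\zeta^2-1)^k=\sum_{k=1}^{\tau}\psi_k(\zeta^{2k}-1),\qquad M=1+2\max_k|\psi_k|.$$
This is a Taylor polynomial of $\sqrt{\zeta^2}-1$, so $\psi(\zeta)=\zeta-1+O(|\zeta-1|^{\tau+1})$ near $\zeta=1$.

Each *template* in the table is placed an independent Poisson number of times. A *placement* sends the nodes of the template to independent uniform elements of $[n]$.

| Template | Mean number of placements |
|---|---|
| single link | $n\omega^{21}$ |
| lone token | $\theta n$ |
| $k$-rosette, $1\le k\le\tau$ | $n(M\Lambda-\theta\psi_k)$ |
| free wire | $n\Delta$ |
| bare special core | $\sigma nd$ |
| ordinary relay, each color and state | $nd/4$ |
| special relay, each state | $\sigma nd/2$ |

The network is the union of the images, with loops deleted and repeated links merged. For large $n$, call its law $\mathrm P^n_\theta$.

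This is exactly a SUGM. Its list consists of the graphs obtained from templates by identifying nodes. The numbers of placements with different images are independent Poisson variables, and their means depend only on the isomorphism type of the image.

### 3.3. Claims, routes and switches

Each gadget within a placement is a *block*. We denote a relay and its core by the same letter $h$. We write $x_h$ for its state, $c_h$ for its color, and $u_0(h)$, $w(h)$, etc. for its terminals.

The *skeleton* lists all cores, keys and wires with their terminals. It omits which placement each block belongs to, the terminals $y$, and the distinction between colors $0$ and $1$.

A *claim* consists of a core $h$, a *side* $a\in\{0,1\}$, a key anchored at $u_a(h)$, and a *chain*. A chain is a directed walk of $j$ distinct wires from the key's terminal $w$ to $v(h)$. A *selection* is a set of claims that uses every key and every ordinary core exactly once, and every special core at most once. Different claims in a selection are allowed to share wires. The actual relays give the *true selection*. A claim is *possible* if it belongs to some selection.

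A *route* is a sequence of distinct cores $h_0,\dots,h_l$, with $l\ge0$, together with sides $a_0,\dots,a_{l-1}$, such that $h_{r-1}$ has a claim on side $a_{r-1}$ to the true key of $h_r$. It is *complete* if $h_0$ is bare and $h_l$ is a special relay. A *closed route* is defined in the same way with $l\ge1$ and $h_l=h_0$. A closed route *turns* if $a_r\ne x_{h_r}$ for some $r$.

Selections are matchings between cores and keys. Hence the symmetric difference of a selection and the true selection is a disjoint union of alternating paths and cycles. The paths give complete routes and the cycles give closed routes.

Finally, regard the possible claims as edges joining cores to keys. A *switch* is a component of this multigraph such that:

- it is a path containing at least one key;
- its ends are special cores and its other cores are ordinary;
- each wire in its claims occurs in exactly one possible claim.

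Every selection restricts to one of two matchings on a switch, called its *positions*. An interior core of a switch is *turning* if its two claims use different sides. A switch is *long* if it has between $\ell/4$ and $2\ell$ turning cores. The switches are determined by the skeleton.

## 4. SUGM Estimation

### 4.1. Consistency without tractability

**Theorem 1 (A Consistent but Intractable SUGM).** *Fix $\delta>0$, $\eta\in(0,1/2)$, and a compact interval $\Theta$ with $e^{-2\min\Theta}<1-2\eta$. The SUGMs $\mathrm P_\theta^n$, $\theta\in\Theta$, have the following properties, uniformly in $\theta$.*

*(a) A given token forms with probability $\theta n^{1-k_0}(1+O(n^{-1/2}))$. Whp the maximum degree is at most $n^\delta$, and a fraction $1-o(1)$ of the links were generated as single links.*

*(b) There is an estimator $\widehat\theta(g)$ with $|\widehat\theta-\theta|=O(\omega^{-1/5})$ whp. This remains true if the other means in the table are replaced by unknown smaller values.*

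*(c) Let $L=\lfloor\omega\rfloor$. There are a law $\mathrm Q^n$ on networks, not depending on $\theta$, and random maps $\Phi_\theta$ from $\mathbb F_2^{n\times L}\times\mathbb F_2^n$ to networks, with the following properties. Every realization of $\Phi_\theta$ has a circuit of size $O(n^4)$. On an independent uniform input, its output has law $\mathrm Q^n$. On an independent LPN input, its output is within $o(1)$ of $\mathrm P_\theta^n$ in total variation.*

The theorem is unconditional. The assumption enters only in its consequences.

**Corollary 1.** *Assume LPN$_\eta$, and let $\theta\neq\theta'$ lie in $\Theta$.*

*(i) Every polynomial-time test between $\mathrm P^n_\theta$ and $\mathrm P^n_{\theta'}$ has error probabilities summing to $1-o(1)$. In particular, no polynomial-time estimator of the token formation rate is ratio consistent.*

*(ii) For every fixed finite vector of subgraph counts, its laws under $\mathrm P^n_\theta$ and $\mathrm P^n_{\theta'}$ are at total variation distance $o(1)$.*

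For example, take $\eta=1/4$ and $\Theta=[1,100]$. The network determines the token formation rate to within a vanishing relative error. Yet no efficient method can tell that rate from one a hundred times larger, even when given the entire specification apart from $\theta$.

The proof of Theorem 1 rests on four lemmas. The first says that the individual blocks are easy to find.

**Lemma 1.** *Read every copy of a gadget in $g$ as a block. Whp, the resulting multiset of gadget types and terminals differs from the true one by at most $\sqrt n$ insertions and deletions.*

The next two bound the ambiguity in grouping the blocks, first from above and then from below.

**Lemma 2.** *There is an event $\mathcal R$, holding whp, such that the following counts, multiplied by $\mathbf 1_{\mathcal R}$, have the stated expectations:*

- *all routes, $O(nd/\varepsilon)$;*
- *routes that start at a bare core or end at a special relay, $O(\sigma nd/\varepsilon)$;*
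- *complete routes, $O(\sigma^2nd/\varepsilon)=O(n/\omega)$;*
- *closed routes that turn, $O(d/\varepsilon)$.*

**Lemma 3.** *(i) Given the skeleton, the true positions of the switches are independent fair bits, independent of the rest of the true selection. (ii) For some $c_0>0$, whp there are at least $c_0n/\omega$ long switches.*

The last lemma describes the rosettes. Let $W$ be the number of tokens that rosettes attach to a given node. With $\varphi(\zeta)=\sum_{k=1}^\tau(\zeta^{2k}-1)$, its generating function is $\exp(M\Lambda\varphi-\theta\psi)$. Let $U\sim\mathrm{Poisson}(\Lambda-\theta)$. Let $V$ be an independent compound Poisson variable with generating function
$$\exp\big(M\Lambda\varphi(\zeta)-2\Lambda\psi(\zeta)+\Lambda(\zeta-1)\big).$$
The law of $V$ does not involve $\theta$. Write $V^{(b)}$ for a draw from this law conditioned to have the parity of $b$.

**Lemma 4.** $\mathrm{TV}\big(W,\;U+V^{(U)}\big)=o(1/n)$, *uniformly in $\theta\in\Theta$.*

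### 4.2. Bounded degree

Now consider an arbitrary list of connected graphs, and let $|H|$ be the number of nodes of $H$. Write $p_H^n=1-\exp(-m_H/C_H)$, where $C_H$ is the number of copies of $H$ on $[n]$. Thus the copies of $H$ form a Poisson process with $m_H$ expected points. Expected degree is bounded when every $m_H=O(n)$.

A *cover* of $H$ is a set $D=\{H_1,\dots,H_q\}$ of copies of listed graphs whose union is $H$. Since $H$ is connected, $\sum_r(|H_r|-1)\ge|H|-1$. Call $D$ *tree-like* if equality holds, and put
$$f_H=\max_{D\text{ tree-like}}\;n^{1-q}\prod_{r=1}^q m_{H_r}.$$

Let $N_H$ count the components of $g$ isomorphic to $H$, and let $\widehat\pi$ be the fraction of isolated nodes. Define, by induction on $|H|$,
$$\widehat m_H=\frac{N_H}{\widehat\pi^{|H|}}-\sum_{D\text{ tree-like},\ q\ge2}c_D\,n^{1-q}\prod_r\widehat m_{H_r},\qquad c_D=\frac{\prod_r\mathrm{aut}(H_r)}{\mathrm{aut}(H)},$$
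where aut counts automorphisms. This can be computed in linear time.

**Theorem 2 (No Gap at Bounded Degree).** *Suppose that $m_H=O(n)$ for every listed $H$. Then $\widehat m_H-m_H=O_P(\sqrt{1+f_H})$ for every $H$. Moreover, for a small constant $c_1>0$, raising $m_H$ by $c_1\sqrt{1+f_H}$ changes the law of $g$ by at most $1/2$ in total variation. Hence no estimator has error of smaller order at both parameter values.*

## 5. Conclusion

Independence of the underlying subgraphs, finite dimension and sparsity do not together make a network model tractable. The researcher in Theorem 1 can simulate the model, locate almost every block and in principle estimate the parameter. What is hard is to account for the many ways in which the same blocks could have been grouped. Assuming LPN, a general theory of efficient SUGM estimation must therefore restrict the subgraphs or the density. Theorem 2 gives one sufficient restriction.

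The hard model is engineered. Its subgraphs are fixed but large, and its rates are tuned close to a critical point. The result does not cast doubt on the links-and-triangles models used in applications. We leave open how small the subgraphs in a hard model can be, and where between bounded and polynomial degree the gap first appears.

## Appendix A. Proofs

In the proofs of the lemmas and Theorem 1, constants may depend on $j$, the gadgets, $\eta$ and $\Theta$. We use Mecke's formula (Last and Penrose, 2017, Chapter 4). It states that for a Poisson process $\Pi$ with finite intensity $\lambda$ and $F\ge0$,
$$\mathrm E\sum_{\text{distinct }X_1,\dots,X_q\in\Pi}F(X,\Pi)=\int \mathrm E\,F\big(X,\Pi+\{X_1,\dots,X_q\}\big)\,\lambda^q(dX).$$

### Proof of Lemma 1

The number of placements is Poisson with mean $O(n\omega^{21})$. The expected number of blocks in non-injective placements is therefore $O(\omega^{21})$. The expected number of pairs of injectively placed blocks, from different placements, with the same image is $O(n^{2-k_0}\omega^{42})=o(1)$.

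It remains to count spurious copies. Let $\widetilde g$ be the disjoint union of one template for each placement. Each copy $F$ of a gadget in $g$ lifts to a set of $e_0$ links of $\widetilde g$. Suppose that the lift has $q$ components and $k$ nodes. We claim that either the lift is a block or $k\ge k_0+q$.

Suppose that $q=1$ and $k=k_0$. Then the lift is a copy of $F$ inside one template, so any two of its links lie on a cycle of length at most $k_0$. A cycle of a template that is not inside a block has length greater than $j>k_0$. The lift therefore lies in one block, and it equals that block because it has $e_0$ links.

Suppose that $q\ge2$. The incidence multigraph between the components of the lift and the nodes of $F$ is connected, with $q+k_0$ vertices and $k$ edges. If it were a tree, $F$ would have a cut node. Thus $k\ge q+k_0$, proving the claim.

The expected number of choices of $q$ components is $O((n\omega^{21})^q)$. The identifications needed to produce $F$ have probability $O(n^{k_0-k})=O(n^{-q})$. The expected number of spurious copies is thus $O(\omega^{21e_0})=o(\sqrt n)$. Markov's inequality completes the proof. ∎

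### Proof of Lemma 2

Put $\Delta_+=(1+\omega^{-4})\Delta$ and $d_+=(1+\omega^{-4})d$. Let $\mathcal R$ be the event that:

- each node is the head of at most $\Delta_+$ wires and the tail of at most $\Delta_+$ wires;
- each node equals $w(h)$ for at most $d_+$ relays $h$, of which at most $2\sigma d$ are special;
- there are at most $2\sigma nd$ bare cores.

These counts are compound Poisson with bounded jumps. Their means are $\Delta+O(d)$, $(1+\sigma)d$, $\sigma d$ and $\sigma nd$. Chernoff bounds show that $\mathcal R$ holds whp. By (3.1), for large $n$,
$$2d_+\Delta_+^j/n\le1-\varepsilon/2. \tag{A.1}$$

Condition on all placements except for their terminals $u_0,u_1$. This determines whether $\mathcal R$ holds, and we suppose that it does. Say that a relay $h'$ *follows* a core $h$ if some chain leads from $w(h')$ to $v(h)$. Each core is followed by at most $d_+\Delta_+^j$ relays, of which at most $2\sigma d\Delta_+^j$ are special.

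Fix distinct cores $h_0,\dots,h_l$, each following the previous one, and fix their sides. They form a route exactly when
$$u_{a_{r-1}}(h_{r-1})=u_{x_{h_r}}(h_r),\qquad r=1,\dots,l.$$
Each right side is a uniform variable that has not appeared earlier, so this has probability $n^{-l}$. By (A.1), each step contributes a factor of at most $1-\varepsilon/2$ to the expected count. A final step to a special relay contributes $O(\sigma)$. There are $O(nd)$ starting cores, of which $O(\sigma nd)$ are special. Summing over $l$ gives the first three bounds.

For a closed route that turns, number the cores so that $a_0\ne x_{h_0}$. The anchor of $h_0$ then appears only in the last equality, and the probability is again $n^{-l}$. The expected number of length $l$ is at most
$$nd_+(d_+\Delta_+^j)^{l-1}2^ln^{-l}\le2d_+(1-\varepsilon/2)^{l-1}.$$
Summing gives the last bound. ∎

### Proof of Lemma 3

*Part (i).* Attach an independent uniform tag in $[0,1]$ to each block, so that blocks are distinct. Retain only the information in the skeleton and the grouping of its blocks into placements. We then have a Poisson process of ordinary relays, special relays, bare cores and free wires. Within each of these four kinds, the intensity is constant over tags, terminals and states. The density of a configuration therefore depends only on the four counts.

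The skeleton determines these counts. The ordinary relays number as many as the ordinary cores, the remaining keys belong to special relays, and each relay uses $j$ wires. The configurations with a given skeleton correspond bijectively to the selections whose claims share no wire. Hence the true selection is uniform on that set. By the definition of a switch, the set is a product with one factor of size two for each switch.

*Part (ii): the first moment.* A *candidate* of length $l\in[\ell,2\ell]$ consists of the following distinct placements and sides:

- a bare core $h_0$, ordinary relays $h_1,\dots,h_{l-1}$ and a special relay $h_l$;
- $l$ ordered groups of $j$ free wires;
- sides $a_0,\dots,a_{l-1}$.

We require that the $r$th group be the chain of a claim by $h_{r-1}$, on side $a_{r-1}$, to the key of $h_r$. We also require $a_r\ne x_{h_r}$ for at least $\ell/4$ of the ordinary relays. These $l$ claims and the $l$ true claims of the relays are the candidate's *own* claims. They form a path.

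Let $N$ count candidates. Each step chooses a side, a relay and $j$ wires, and imposes $j+2$ independent equalities of nodes. A step to an ordinary relay thus has weight
$$2\cdot nd\cdot(n\Delta)^j\,n^{-j-2}=1-\varepsilon,$$
and the last step has an extra factor $\sigma$. Mecke's formula gives
$$\mathrm EN=\sum_{l=\ell}^{2\ell}\sigma^2nd\,(1-\varepsilon)^l\;\mathrm P\big(\mathrm{Bin}(l-1,\tfrac12)\ge\ell/4\big)\asymp n/\omega.$$

Let $N'$ count the candidates whose own claims form a switch. These are distinct long switches, and they share no placements. By Mecke's formula, the expected number of ordered pairs of candidates sharing no placement is $(\mathrm EN)^2$. Thus $\mathrm E[N'(N'-1)]\le(\mathrm EN)^2$. By Chebyshev's inequality, it suffices to show that $\mathrm EN'=(1-o(1))\mathrm EN$.

*A typical candidate is a switch.* By Mecke's formula again, we may fix the length, states and sides of a candidate $\Gamma$ and add it to an independent realization $\Pi$ of the model. After making the identifications required of a candidate, call the distinct terminals of $\Gamma$ its *points*. Their locations are independent and uniform in $[n]$.

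As a diagram on points, the wires of $\Gamma$ form $2l$ internally disjoint directed paths of length $j$. Each runs from a $w$-point to a $v$-point. There is no directed cycle, and the $u$-points are not ends of wires.

Call a claim *new* if it uses a core, key or wire of $\Gamma$ and is not an own claim. The own claims are all possible. If no new claim is possible, they form a switch. We show that this happens whp, uniformly in the length, states and sides.

Condition on $\Pi$. We may assume that it satisfies $\mathcal R$, and that each node equals $u_a(h)$ for at most $3d$ pairs $(h,a)$ in $\Pi$. We use the following bound repeatedly:

(W) The number of walks of $k$ wires of $\Pi$ between two given nodes is at most $\Delta_+^k$. Its average over either endpoint is at most $\Delta_+^k/n$.

*Step 1: whp no new claim uses a wire of $\Gamma$.* Consider a chain with $k\ge1$ wires of $\Gamma$. There are $O(\ell^k)$ choices of these wires and their places in the chain. They leave $k+1$ *gaps*, possibly of length zero, to be filled by $j-k$ wires of $\Pi$ in total.

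First suppose that the core and the key are both in $\Pi$. There are at most $9nd^2$ choices of core, side and key with matching anchor. The first gap joins a fixed node to a point $\alpha$, and the last joins a point $\alpha'$ to a fixed node.

- If $\alpha\ne\alpha'$, averaging over both points in (W) gains a factor $n^{-2}$.
- If $\alpha=\alpha'$, some middle gap joins two distinct points, since the diagram has no directed cycle. One of those points is not $\alpha$. Averaging over it and then over $\alpha$ again gains $n^{-2}$.

The expected number of these claims is therefore
$$O\Big(nd^2\sum_{k\ge1}\ell^k\Delta^{j-k}n^{-2}\Big)=O(d\ell/\Delta)=o(1).$$

Next suppose that the core or the key is in $\Gamma$. Given the $u$-points, there are $O(\ell d)$ choices of core, side and key with matching anchor. If the two ends of some gap are not the same point, (W) gains $n^{-1}$. Such claims have expected number $O(\ell d\cdot\ell\Delta^{j-1}/n)=O(\ell^2/\Delta)=o(1)$.

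Otherwise the chain is one of the $2l$ paths in the diagram, and the core and key are those of the corresponding own claim. The claim can then be new only if it uses the other side. This requires $u_0(h)=u_1(h)$ for some $h$ in $\Gamma$, which has probability $O(\ell/n)$.

*Step 2: whp no claim with all its wires in $\Pi$ joins a core of $\Gamma$ to a key of $\Gamma$.* By (W), the probability that one does is $O(\ell^2\Delta^j/n)=O(\ell^2/d)=o(1)$.

*Step 3: whp no remaining new claim is possible.* The remaining new claims have all their wires in $\Pi$. They are *out-claims*, by a core of $\Gamma$ to a key of $\Pi$, and *in-claims*, by a core of $\Pi$ to a key of $\Gamma$.

A given key of $\Pi$ is the subject of an out-claim with probability
$$O\big(\ell\cdot n^{-1}\cdot\Delta^j/n\big)=O\big(\ell/(nd)\big).$$
The factor $n^{-1}$ comes from the anchor and the last factor from the chain. The same bound holds for a given core of $\Pi$ making an in-claim. For a given key and a given core, both events occur with probability $O(\ell^2/(nd^2))$. To see this, drop the anchor condition of the in-claim. The other three conditions concern a $u$-point, a $v$-point and a $w$-point, which are independent.

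A possible new claim lies on an alternating path or cycle. Follow it forward from an out-claim, or backward from an in-claim, until it ends or returns to $\Gamma$. We obtain a route of $\Pi$, possibly of length zero, of one of three kinds:

- it is entered by an out-claim and ends at a special relay;
- it starts at a bare core and is left by an in-claim;
- it is entered by an out-claim and left by an in-claim.

Averaging over $\Pi$ with Lemma 2, the probability that such a route exists is
$$O\Big(\frac{\sigma nd}{\varepsilon}\cdot\frac{\ell}{nd}+\frac{nd}{\varepsilon}\cdot\frac{\ell^2}{nd^2}\Big)=O(\omega^{-2}).$$
This completes the proof. ∎

### Proof of Lemma 4

The generating functions $G$ of $W$ and $F$ of $U+V$ satisfy
$$F(\zeta)=G(\zeta)\exp\big((2\Lambda-\theta)(\zeta-1-\psi(\zeta))\big).$$
Since $\mathrm P(V\text{ even})=(1+e^{-2\Lambda})/2$, for every even $k$ we have
$$\mathrm P(U+V^{(U)}=k)=2\,\mathrm P(U+V=k)\,\big(1+O(e^{-2\Lambda})\big).$$
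The measure with mass $2\mathrm P(U+V=k)$ at each even $k$ has generating function $F(\zeta)+F(-\zeta)$. Both it and $G$ are functions of $\zeta^2$, so it suffices to compare them at $\zeta=e^{\mathrm i\xi}$ with $|\xi|\le\pi/2$.

- Jumps of size one in $U+V$ have rate $2\Lambda-\theta\ge\Lambda$. Hence $|F(-\zeta)|\le e^{-\Lambda}$.
- Jumps of size two have rate at least $\Lambda$ in both variables. For $|\xi|\ge\Lambda^{-1/3}$, both $|F|$ and $|G|$ are thus at most $\exp(-\Lambda(1-\cos2\xi))\le\exp(-\Lambda^{1/3}/2)$.
- For $|\xi|\le\Lambda^{-1/3}$, the Taylor property of $\psi$ gives $|F-G|=O(\Lambda^{1-(\tau+1)/3})$.

By Fourier inversion, corresponding point masses differ by $O(\Lambda^{(2-\tau)/3})$. Both variables have bounded jumps at total rate $O(\Lambda)$, so their mass above $C\Lambda$ is at most $e^{-\Lambda}$ for a large constant $C$. The total variation distance is therefore
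$$O(\Lambda^{(5-\tau)/3})=O(\Lambda^{-j-1})=O(\omega^{-8}/n).\qquad∎$$

### Proof of Theorem 1

**Part (a).** A given copy of the token is the image of exactly one map from the lone-token template, because the token has no nontrivial automorphism. This contributes Poisson mean $\theta n^{1-k_0}$. Other templates produce a token as their whole image only through non-injective placements. These have total mean $O(\omega^{21})$, spread evenly over all copies. The formula for the formation probability follows.

Chernoff bounds give maximum degree $O(\omega^{21})=o(n^\delta)$ whp. Single links supply $(1-o(1))n\omega^{21}$ distinct links whp, and all other templates supply $O(n\omega^{20})$.

For the remaining parts, write the number of token blocks with terminal at node $i$ as
$$Y_i=T_i+E_i+W_i,\qquad T_i=\sum_{h\text{ ordinary}:\ y(h)=i}c_hx_h.$$
Here $E_i\sim\mathrm{Poisson}(\theta)$ counts lone tokens and $W_i$ counts tokens from rosettes. The $E_i$ and $W_i$ are mutually independent, and independent of the relays, cores and wires. Each $W_i$ is even.

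**Part (b).** Let $B$ be the multiset of all cores, keys and wires, with colors and all terminals. For a selection $S$, let $t(S)_i\in\mathbb F_2$ be the parity of the number of cores of color $1$ with $y=i$ that use side $1$. Let $X(B)$ be the set of vectors $t(S)$. The true selection gives $t^*=T\bmod2$.

The difference $t(S)-t^*$ is a sum of vectors, one for each route in the symmetric difference. Each vector is determined by its route, and it is zero for a closed route that does not turn. Hence $\log_2|X(B)|$ is at most the number of complete routes plus the number of closed routes that turn. By Lemma 2, whp
$$|X(B)|\le2^{n/\sqrt\omega}. \tag{A.2}$$

For any multiset $B'$ of blocks, let $\mathcal L_r(B')$ be the union of the sets $X(B'')$, over all $B''$ that satisfy (A.2) and are within $r$ insertions and deletions of $B'$. Each such change can be specified in $O(n^4)$ ways. Therefore
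$$\log|\mathcal L_{2\sqrt n}(B')|=O(n/\sqrt\omega).$$

Read the blocks from $g$ as in Lemma 1. Let $\widehat B$ be the resulting cores, keys and wires, and let $\widehat b$ be the resulting vector of token parities. With $|\cdot|$ denoting Hamming weight, define
$$\widehat\gamma=\min_{t\in\mathcal L_{\sqrt n}(\widehat B)}\frac{|\widehat b+t|}{n},$$
taking $\widehat\gamma=0$ if the list is empty.

Whp $t^*\in\mathcal L_{\sqrt n}(\widehat B)\subset\mathcal L_{2\sqrt n}(B)$, and $\widehat b$ differs from $t^*+\bar E$ in at most $\sqrt n$ coordinates, where $\bar E=E\bmod2$. The coordinates of $\bar E$ are independent Bernoulli variables with mean $\gamma=(1-e^{-2\theta})/2<1/2$. They are independent of $(B,t^*)$.

Given $(B,t^*)$, each fixed $t$ satisfies $\mathrm E|t+t^*+\bar E|\ge\gamma n$, with equality at $t=t^*$. Hoeffding's inequality bounds the probability of a deviation of $n\omega^{-1/5}$ by $2\exp(-2n\omega^{-2/5})$. A union bound over $\mathcal L_{2\sqrt n}(B)$ now gives $|\widehat\gamma-\gamma|\le2\omega^{-1/5}$ whp.

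Let $\widehat\theta$ minimize $|(1-e^{-2\theta'})/2-\widehat\gamma|$ over $\theta'\in\Theta$. It has the stated error. Lemmas 1 and 2 use only upper bounds on the means in the table, which proves the last assertion of (b).

**Part (c).** We rewrite the sampling of $\mathrm P_\theta^n$, up to total variation error $o(1)$, until it uses an LPN sample as an input.

*Step 1: expose the undetermined bits.* By Lemma 3(i), the model can be sampled in the following order.

1. Draw the skeleton and the true selection outside the long switches.
2. Draw an independent fair bit $z_\Gamma$ for each long switch $\Gamma$.
3. Draw independent uniform terminals $y(h)$, and independent fair colors $c_h$ for the ordinary cores.
4. Draw the counts $Y_i$.
5. Draw the single links, and independent uniform locations for the non-terminal nodes of every block.

A turning core $h$ of a long switch $\Gamma$ has state $x_h=x_h^0+z_\Gamma$ modulo 2, where $x_h^0$ is determined by the skeleton. The states of the other ordinary cores do not depend on $z$. The states affect the network only through the counts $Y_i$.

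*Step 2: separate each count from its parity.* By Lemma 4, we may replace every $W_i$ by an independent copy of $U_i+V_i^{(U_i)}$, at total cost $o(1)$. Then
$$Y_i=Z_i+V_i^{(Z_i+b_i)},\qquad Z_i=T_i+E_i+U_i,\qquad b_i=T_i+E_i\bmod2. \tag{A.3}$$

Let $n_i$ be the number of ordinary cores with $y(h)=i$. Whp every $n_i\le2d$. Put $\mu=\Lambda/(4d)$ and $\Lambda_i=\Lambda-\mu n_i\ge\Lambda/2$. Split $U_i$ into an independent Poisson$(\mu)$ variable $U_h$ for each of these cores, and an independent Poisson$(\Lambda_i-\theta)$ remainder $U_i'$. Then
$$Z_i=K_i+\sum_{h\text{ ordinary}:\ y(h)=i}Z_h,\qquad Z_h=c_hx_h+U_h,\qquad K_i=E_i+U_i'.$$
The law of $K_i$ is Poisson$(\Lambda_i)$, which does not involve $\theta$. Whp every $K_i\ge(1-1/\omega)\Lambda_i$.

Draw $K_i$ first. Given $K_i$, the variable $E_i$ is Binomial$(K_i,\theta/\Lambda_i)$. For large $n$, on the preceding event,
$$0\le\mathrm E\big[(-1)^{E_i}\mid K_i\big]=(1-2\theta/\Lambda_i)^{K_i}\le1-2\eta.$$
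We may therefore generate the parity of $E_i$ as $e_i+e_i'$. Here $e_i$ is Bernoulli$(\eta)$ and independent of everything else, while $e_i'$ is Bernoulli with a mean determined by $\theta$, $K_i$ and $\Lambda_i$. Nothing else about $E_i$ is needed in (A.3).

*Step 3: generate most $Z_h$ without knowing the states.* The laws of $U_h$ and $1+U_h$ are at total variation distance $\rho=O(\mu^{-1/2})=O(\omega^{-4})$. Write them as $(1-\rho)\nu+\rho\nu_0$ and $(1-\rho)\nu+\rho\nu_1$, for probability laws $\nu,\nu_0,\nu_1$.

Declare each ordinary core *sealed*, independently, with probability $1-\rho$. Draw $Z_h$ from $\nu$ if $h$ is sealed, and from $\nu_{c_hx_h}$ otherwise. This leaves the joint law unchanged.

Call a long switch sealed if all its turning cores are sealed. This fails with probability at most $2\ell\rho=o(1)$. By Lemma 3(ii) and Markov's inequality, whp there are at least $c_0n/(2\omega)$ sealed long switches. Divide them as evenly as possible into $L$ groups, using only the skeleton and the seals. Each group then contains at least $c_2n\omega$ turning cores, for a constant $c_2>0$.

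Let $S_{ir}$ be the set of turning cores $h$ in group $r$ with $y(h)=i$. The terminals $y(h)$ are independent of the groups. With probability at least $1-nLe^{-c_2\omega}$, every $S_{ir}$ is nonempty. Choose a *pivot* from each by a fixed rule.

If any of the high-probability events in Steps 2 and 3 fails, output the empty network. These events depend only on the skeleton, the seals, the terminals $y$ and the $K_i$. The joint law of those variables does not involve $\theta$.

*Step 4: insert the LPN sample.* Draw $s\in\mathbb F_2^L$ and bits $z'_\Gamma$, independently and uniformly. Set $z_\Gamma=z'_\Gamma+s_r$ if $\Gamma$ is in group $r$, and $z_\Gamma=z'_\Gamma$ for the other long switches. The $z_\Gamma$ are still independent fair bits. Let $x'_h$ be the states obtained from $z'$ in place of $z$.

Define
$$A_{ir}=\sum_{h\in S_{ir}}c_h\bmod2.$$
The pivot colors are independent fair bits. We may therefore draw $A$ uniformly, draw the other colors independently, and solve these equations for the pivot colors. Since $x_h=x'_h+s_r$ for the turning cores of group $r$, and $x_h=x'_h$ for all other ordinary cores,
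$$b_i=\sum_{h\text{ ordinary}:\ y(h)=i}c_hx'_h+e'_i+(As+e)_i\pmod2. \tag{A.4}$$

The $Z_h$ can be drawn without $A$ or $s$. Indeed, a sealed core uses $\nu$, while an unsealed core is not a pivot and has $x_h=x'_h$.

Thus the procedure uses $(A,s,e)$ only through $(A,As+e)$. Define $\Phi_\theta(A,\beta)$ by running it with $\beta$ in place of $As+e$ in (A.4). On an LPN input, its output is within $o(1)$ of $\mathrm P_\theta^n$.

If $(A,\beta)$ is uniform, then $b$ is uniform and independent of $A$ and of all the auxiliary variables. The only auxiliary variables whose law involves $\theta$ are the $e'_i$, and they enter only through $b$. The output therefore has a law $\mathrm Q^n$ that does not depend on $\theta$.

Finally, fix the auxiliary randomness. This includes both variables $V_i^{(0)},V_i^{(1)}$ and a sequence of potential token blocks at each node. Each pivot color is $A_{ir}$ plus a constant. Each $b_i$ is an affine function of $\beta_i$ and row $i$ of $A$, and it determines the tokens at node $i$. Every link indicator is then a constant or a disjunction of literals in the $nL+n$ bits $A_{ir}$ and $b_i$. This gives a circuit of size $O(n^3L)=O(n^4)$. ∎

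### Proof of Corollary 1

Suppose that a polynomial-size circuit distinguishes $\mathrm P^n_\theta$ from $\mathrm P^n_{\theta'}$ with advantage bounded away from zero along a subsequence. It then distinguishes one of them, say $\mathrm P^n_\theta$, from $\mathrm Q^n$ with advantage bounded away from zero along a further subsequence. Compose it with $\Phi_\theta$ and fix the best realization of the randomness. Since $n$ is polynomial in $L$, this contradicts LPN$_\eta$. A ratio consistent estimator would give such a test by Theorem 1(a), which proves (i).

A fixed vector of subgraph counts is computable in polynomial time and takes polynomially many values. Every test based on it is therefore a polynomial-size circuit, with the rejection region stored as a table. Applying the preceding argument to the optimal test proves (ii). ∎

### Proof of Theorem 2

*The upper bound.* Let $\pi_k$ be the probability that no formed copy meets a given set of $k$ nodes. The intensity of copies through one node is $O(1)$, and through two given nodes it is $O(1/n)$. Hence $\pi_1$ is bounded away from zero, and $\pi_k=\pi_1^k(1+O(1/n))$ for fixed $k$.

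A given copy of $H$ is a component exactly when the formed copies meeting its nodes are a cover of it. This has probability
$$\pi_{|H|}\sum_D\prod_r\big(e^{m_{H_r}/C_{H_r}}-1\big).$$
Since $m_{H_r}/C_{H_r}=O(n^{1-|H_r|})$, covers that are not tree-like contribute $O(1)$ to $\mathrm EN_H$. Therefore
$$\mathrm EN_H=\pi_1^{|H|}\sum_{D\text{ tree-like}}c_D\,n^{1-q}\prod_r m_{H_r}+O(1)=O(1+f_H).$$

Distinct overlapping copies cannot both be components. For two disjoint copies, the joint probability is the product of the marginals times $\pi_{2|H|}/\pi_{|H|}^2=1+O(1/n)$. Since $f_H=O(n)$, it follows that $\mathrm{Var}\,N_H=O(1+f_H)$. The same argument gives $\widehat\pi-\pi_1=O_P(n^{-1/2})$.

Now induct on $|H|$. Substituting tree-like covers into a tree-like cover gives another tree-like cover. Together with $f_{H_r}=O(n)$, this yields
$$n^{1-q}\prod_r(1+f_{H_r})=O(1+f_H).$$
By induction, the error in each product in the definition of $\widehat m_H$ is
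$$O_P\Big(n^{1-q}\sum_r\sqrt{1+f_{H_r}}\prod_{r'\ne r}(1+f_{H_{r'}})\Big)=O_P\big(\sqrt{1+f_H}\big),$$
where we again use $(1+f_{H_{r'}})/n=O(1)$. This proves the upper bound.

*The lower bound.* If $f_H\le1$, the increase in $m_H$ adds a copy with probability at most $c_1\sqrt2$, and the claim follows.

Otherwise, fix a cover $D$ attaining $f_H$. Let $R$ count the ordered $q$-tuples of points of the Poisson process that are an image of $D$ under an injection of the nodes of $H$. Then $\mathrm ER\asymp f_H$.

Given one such tuple, the expected number of tuples sharing a point with it is $O(1)$. This is because the unshared pieces can be added one at a time, each through a node already reached, and the intensity through a node is $O(1)$. Hence $\mathrm{Var}\,R=O(\mathrm ER)$.

Let $H'$ be an independent uniform copy of $H$, and let $F$ be any function from networks to $[0,1]$. Mecke's formula gives $\mathrm E[F(g)R]=\mathrm ER\cdot\mathrm EF(g\cup H')$. Consequently
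$$\Big|\frac{\partial}{\partial m_H}\mathrm EF(g)\Big|=\big|\mathrm EF(g\cup H')-\mathrm EF(g)\big|=\frac{|\mathrm{Cov}(F(g),R)|}{\mathrm ER}=O(f_H^{-1/2}).$$
This bound persists as $m_H$ increases over the stated range, since $\mathrm ER$ does not decrease and $m_H$ remains $O(n)$. Integrating bounds the total variation distance by $O(c_1)$, which is at most $1/2$ for small $c_1$. ∎
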